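\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convex Gabor phase retrieval succeeds at every bandwidth\\ exactly when three frequency bins are equally spaced}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
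Let the Gabor magnitudes of bandlimited signals be sampled at twice the Nyquist rate in finitely many frequency bins. We prove that the convex relaxation of phase retrieval is exact at every bandwidth if and only if the bins contain a three-term arithmetic progression. More generally, the largest rank up to which all mixed states are recovered is one less than the inertia bound of a graph defined by the bins.
\end{abstract}

\section{Introduction}

Let $\phi(t)=\sqrt[4]{2}\,\rme^{-\pi t^2}$ and $\phi_{x,\omega}(t)=\phi(t-x)\rme^{2\pi\rmi t\omega}$. The \emph{Gabor transform} of $f\in L^2(\bbR)$ is $\calG f(x,\omega)=\langle f,\phi_{x,\omega}\rangle$. Suppose that $f$ has bandwidth $B$ and that $\abs{\calG f}$ is known on $\frac1{4B}\bbZ\times\Omega$, for a finite set $\Omega\subset\bbR$ of \emph{frequency bins}. The squared magnitudes depend linearly on the operator $f\otimes f=\langle\cdot,f\rangle f$. One may therefore try to recover $f$ by looking for a positive operator $\rho$ on the space of bandlimited signals with
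\begin{equation}\label{eq:lift}
\langle\rho\,\phi_{x,\omega},\phi_{x,\omega}\rangle=\abs{\calG f(x,\omega)}^2,\qquad (x,\omega)\in\tfrac1{4B}\bbZ\times\Omega .
\end{equation}
This convex problem is the feasibility form \cite{DH} of PhaseLift \cite{CSV}. We call it \emph{exact} if, for every $f$, its only solution is $f\otimes f$. Exactness also means that no incoherent mixture of different signals, such as those met in ptychography \cite{TM}, can be mistaken for a single signal. We ask for which sets of bins it holds.

Uniqueness among signals, rather than operators, is well understood. Alaifari and Wellershoff \cite{AW} proved that one bin suffices for real signals, and Grohs and Liehr \cite{GL} treated complex signals using infinitely many bins. Wellershoff \cite{W} then showed that any two bins suffice. His theorem, which is our starting point, has recently been transferred to a pair of wavelets \cite{LNWZ}. None of these results addresses \eqref{eq:lift}. Semidefinite programming is applied to Gabor phase retrieval in \cite{JR}, where the aim is approximate reconstruction from samples on a planar grid.

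It turns out that the answer depends on the arithmetic of the bins: \emph{the relaxation is exact at every bandwidth if and only if $\Omega$ contains a three-term arithmetic progression}. Two bins never suffice, and three equally spaced bins always do. Three or more bins without such a progression suffice below a finite critical bandwidth and fail above it, however many of them there are.

This is the first case of a theorem on operators of arbitrary rank. Join two bins by an edge if their midpoint is not a bin, and let $\nu(\Omega)$ be the inertia bound of this graph, a classical upper bound for its independence number. We prove that all positive operators of rank at most $r$ are recovered at every bandwidth if and only if $r<\nu(\Omega)$. In particular, at least $2r+1$ bins are needed, and exactly $2r+1$ bins suffice if and only if they are equally spaced. On the way, we show that any $2r$ bins, and no fewer, distinguish positive operators of rank at most $r$ from one another. For $r=1$, this gives back the theorem of \cite{W}.

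\begin{remark}
The closest earlier results that we know of are finite-dimensional or algebraic. Chen et al.\ \cite{Chen} and Kech \cite{K} design measurements on $\bbC^n$ which determine low-rank matrices among all positive semidefinite ones. We take from them the null space criterion in Lemma~\ref{lem:null}, and from \cite{K} the term ``$r$-complete''. The idea that a block of zeroes of a polarised Hermitian polynomial restricts its representations by squares comes from the work of D'Angelo, Putinar and Scheiderer \cite{DP,PS}. A three-term progression produces what is called a diamond in \cite{PS}. In our setting, such blocks account for the independence number of the graph, which can be much smaller than $\nu(\Omega)$ (see Remark~\ref{rem:KW}).
\end{remark}

\subsection*{Notation}

The Fourier transform is $\widehat f(\xi)=\int_\bbR f(t)\rme^{-2\pi\rmi t\xi}\dd t$, so that $\widehat\phi=\phi$. Inner products are linear in the first argument, and $f\otimes g=\langle\cdot,g\rangle f$. For a compact self-adjoint operator $T$, the number of negative eigenvalues is $n_-(T)$. For a Hermitian matrix $M$, the number of non-positive eigenvalues is $n_{\le0}(M)$. Both are counted with multiplicity. Throughout, $\Omega\subset\bbR$ has $N\ge1$ elements, and the terms of a progression are distinct.

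\subsection*{Definitions and basic notions}

For $B>0$, the \emph{Paley--Wiener space} $\PW_B$ consists of the $f\in L^2(\bbR)$ with $\operatorname{supp}\widehat f\subset[-B,B]$. We identify its elements with their entire extensions. Convolution with $\phi$ is a bijection of $\PW_B$. If $F=f*\phi$, then $\abs{F(z)}\le\norm f_2\rme^{2\pi B\abs{\Im z}}$, and Plancherel's theorem gives
\begin{equation}\label{eq:gabor}
\calG f(x,\omega)=\rme^{-2\pi\rmi x\omega-\pi\omega^2}F(x-\rmi\omega).
\end{equation}
Operators on $\PW_B$ are extended by zero to its orthogonal complement. The \emph{spectrogram} of a trace class operator $T$ is $S_T(x,\omega):=\langle T\phi_{x,\omega},\phi_{x,\omega}\rangle$. Thus $S_{f\otimes g}=\calG f\,\overline{\calG g}$.

A \emph{state} is a positive trace class operator on $\PW_B$; its trace is not normalised. We say that $\Omega$ is \emph{$r$-complete at bandwidth $B$} if two states whose spectrograms agree on $\frac1{4B}\bbZ\times\Omega$ are equal as soon as one of them has rank at most $r$. Exactness of \eqref{eq:lift}, in which $\rho$ ranges over the states, is the case $r=1$. A self-adjoint trace class operator $T$ on $\PW_B$ is \emph{invisible} if $S_T=0$ on $\frac1{4B}\bbZ\times\Omega$.

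Let $\Gamma(\Omega)$ be the graph on $\Omega$ in which $\alpha$ and $\beta$ are adjacent if $(\alpha+\beta)/2\notin\Omega$. A Hermitian matrix $M=(M_{\alpha\beta})_{\alpha,\beta\in\Omega}$ is \emph{admissible} if it is supported on the edges of this graph, that is, if
\[
M_{\alpha\beta}=0\quad\text{whenever}\quad\frac{\alpha+\beta}2\in\Omega .
\]
In particular, its diagonal vanishes. The \emph{inertia bound} (or Cvetkovi\'c bound, see \cite{KW}) of $\Gamma(\Omega)$ is
\[
\nu(\Omega):=\min\{n_{\le0}(M)\,;\,M\text{ admissible}\}.
\]
Any $k$ pairwise non-adjacent bins index a zero block of every admissible matrix, and therefore force $\nu(\Omega)\ge k$. In particular, $\nu(\Omega)\ge1$.

\section{Preliminaries}

We want to find the least number of negative eigenvalues of a non-zero invisible operator. This takes three steps.
\begin{enumerate}
\item We attach a kernel to every invisible operator and observe that its values on each vertical line form an admissible matrix.
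\item We prove that $n$ linearly independent bandlimited functions remain independent on $n$ points with prescribed distinct imaginary parts and a suitable common real part. This controls the zero eigenvalues of the matrix from the first step.
\item Conversely, we turn every admissible matrix into an invisible operator, at the price of a large bandwidth.
\end{enumerate}
The relevance of the negative eigenvalues is explained by the following known criterion.

\begin{lemma}[cf.\ \cite{Chen} and Proposition II.2 in \cite{K}]\label{lem:null}
The set $\Omega$ is $r$-complete at bandwidth $B$ if and only if $n_-(T)>r$ for every non-zero invisible operator $T$ on $\PW_B$.
\end{lemma}

\begin{proof}
If $\rho\ne\rho'$ are states with the same samples and $\rho$ has rank at most $r$, then $T=\rho'-\rho$ is invisible. Its quadratic form is non-negative on $\ker\rho$, so $n_-(T)\le r$. Conversely, the positive and negative parts of a non-zero invisible $T$ are distinct states with the same samples, and the negative part has rank $n_-(T)$.
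\end{proof}

We begin with item 1. Write a self-adjoint trace class operator as $T=\sum_k\epsilon_k f_k\otimes f_k$, where $\epsilon_k=\pm1$, the $f_k\in\PW_B$ are non-zero and orthogonal, and $\sum_k\norm{f_k}_2^2<\infty$. The functions $F_k:=f_k*\phi$ are linearly independent, and
\begin{equation}\label{eq:kernel}
K(z,w):=\sum_k\epsilon_kF_k(z)\overline{F_k(w)}
\end{equation}
converges locally uniformly on $\bbC^2$. By \eqref{eq:gabor}, we have $S_T(x,\omega)=\rme^{-2\pi\omega^2}K(x-\rmi\omega,x-\rmi\omega)$. The next lemma is the operator version of the sampling and reflection arguments in \cite{W}.

\begin{lemma}\label{lem:reflection}
If $T$ is invisible, then
\[
K(x-\rmi\alpha,x-\rmi\beta)=0\qquad\text{for all }x,\alpha,\beta\in\bbR\text{ with }\frac{\alpha+\beta}2\in\Omega .
\]
In particular, $S_T=0$ on $\bbR\times\Omega$, and $T$ remains invisible at every larger bandwidth.
\end{lemma}

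\begin{proof}
Fix $\omega\in\Omega$. The series $\sum_k\epsilon_k\abs{F_k(\cdot-\rmi\omega)}^2$ converges uniformly and in $L^1(\bbR)$, and its terms have spectrum in $[-2B,2B]$. Its sum thus belongs to $\PW_{2B}$. It vanishes on $\frac1{4B}\bbZ$ and hence, by the sampling theorem, on $\bbR$. So the entire function $\zeta\mapsto K(\zeta-\rmi\omega,\overline\zeta-\rmi\omega)$ is zero. Now take $\omega=(\alpha+\beta)/2$ and $\zeta=x-\rmi(\alpha-\beta)/2$.
\end{proof}

We turn to item 2. For two functions, it amounts to the fact that a non-constant quotient of bandlimited functions has no imaginary period, which underlies \cite{W}. Unequally spaced points give no periodicity. Instead, we use that bandlimited functions locally resemble pure oscillations at suitable places high up in the complex plane.

\begin{lemma}\label{lem:logder}
Let $W_1,\dots,W_n$ be non-zero entire functions of exponential type which are bounded on $\bbR$, and let $L>0$. There are $\lambda_1,\dots,\lambda_n\in\bbR$ and points $z_m\in\bbC$ such that no $W_k$ vanishes on the discs $\abs{z-z_m}\le L$ and
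\[
\frac{W_k'(z_m+w)}{W_k(z_m+w)}\longrightarrow\rmi\lambda_k\qquad(m\to\infty),
\]
uniformly for $\abs w\le L$ and $k=1,\dots,n$.
\end{lemma}

\begin{proof}
Let $W$ be one of the functions, and let $a$ run through its zeroes in the upper half-plane. The Nevanlinna factorisation \cite[Lectures 14 and 16]{L} states that, for some $\lambda\in\bbR$,
\[
\log\abs{W(z)}=-\lambda\Im z+\frac{\Im z}\pi\int_\bbR\frac{\log\abs{W(t)}}{\abs{z-t}^2}\dd t+\sum_a\log\abs{\frac{z-a}{z-\overline a}},\qquad\Im z>0,
\]
where $\int_\bbR\abs{\log\abs{W(t)}}(1+t^2)^{-1}\dd t$ and $\sum_a(1+\abs a^2)^{-1}\Im a$ are finite. Differentiation gives
\[
\abs{\frac{W'(z)}{W(z)}-\rmi\lambda}\le\frac1\pi\int_\bbR\frac{\abs{\log\abs{W(t)}}}{\abs{z-t}^2}\dd t+\sum_a\frac{2\Im a}{\abs{z-a}\abs{z-\overline a}} .
\]
Let $Q_R=[-R,R]+\rmi[R,3R]$. For $\Im b\ge0$, we have $\lvert z-\overline b\rvert\ge(R+\abs b)/6$ on $Q_R$, and the mean of $\abs{z-b}^{-1}$ over $Q_R$ is at most an absolute constant times $(R+\abs b)^{-1}$. The mean of $\abs{W'/W-\rmi\lambda}$ over $Q_R$ is therefore bounded by a constant times
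\[
\int_\bbR\frac{\abs{\log\abs{W(t)}}}{(R+\abs t)^2}\dd t+\sum_a\frac{\Im a}{(R+\abs a)^2},
\]
which tends to zero as $R\to\infty$ by dominated convergence.

It follows that the mean of $\psi:=\sum_k\abs{W_k'/W_k-\rmi\lambda_k}$ over $Q_R$ tends to zero. For large $R$, disjoint discs of radius $L+2$ fill a fixed proportion of $Q_R$. Hence there are such discs, with centres $z_m$, over which the integral of $\psi$ tends to zero. Using polar coordinates, we find circles about $z_m$ with radii in $[L+1,L+2]$ which avoid all zeroes and along which the integral of $\psi$ tends to zero. By the argument principle, these circles enclose no zero of any $W_k$ when $m$ is large. Cauchy's formula now yields the claim.
\end{proof}

\begin{lemma}\label{lem:det}
Let $F_1,\dots,F_n\in\PW_B$ be linearly independent and let $y_1,\dots,y_n\in\bbR$ be distinct. Then the entire function $z\mapsto\det\big(F_k(z+\rmi y_j)\big)_{j,k=1}^n$ is not identically zero.
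\end{lemma}

\begin{proof}
Let $W_0=1$, and let $W_k$ be the Wronskian of $F_1,\dots,F_k$. It is non-zero by linear independence, of exponential type, and bounded on $\bbR$. Put $a_k=W_k'/W_k-W_{k-1}'/W_{k-1}$. Away from the zeroes of the Wronskians, every $H$ in the span of $F_1,\dots,F_n$ satisfies
\begin{equation}\label{eq:frobenius}
(\partial-a_n)\cdots(\partial-a_1)H=0 .
\end{equation}
This is the classical factorisation of Frobenius (see \cite{P}): by induction, $(\partial-a_k)\cdots(\partial-a_1)H$ is the Wronskian of $F_1,\dots,F_k,H$ divided by $W_k$. Apply Lemma~\ref{lem:logder} with $L>\max_j\abs{y_j}$. The functions $y\mapsto\rmi a_k(z_m+\rmi y)$ then converge uniformly on $[-L,L]$ to \emph{real} constants $\mu_k$.

Suppose that the determinant vanishes identically. For each $m$, there is then a non-zero $H_m$ in the span which vanishes at all $z_m+\rmi y_j$. Define functions on $[-L,L]$ by
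\[
u_{m,1}(y)=H_m(z_m+\rmi y),\qquad u_{m,k+1}(y)=u_{m,k}'(y)-\rmi a_k(z_m+\rmi y)u_{m,k}(y).
\]
By \eqref{eq:frobenius}, $u_{m,n+1}=0$. So $(u_{m,1},\dots,u_{m,n})$ is a non-zero solution of a first order linear system. We normalise it to be a unit vector at $y=0$. By continuous dependence on coefficients and initial values, a subsequence converges uniformly to a non-zero solution of
\[
u_{k+1}=u_k'-\mu_ku_k\quad(k=1,\dots,n),\qquad u_{n+1}=0,
\]
with $u_1(y_j)=0$ for all $j$. Taking real or imaginary parts, we may assume that this solution is real. Rolle's theorem, applied successively to $\rme^{-\mu_ky}u_k(y)$, shows that $u_k$ has at least $n+1-k$ zeroes. Thus each of $u_1,\dots,u_n$ has a zero. The equations now give $u_n=0$, then $u_{n-1}=0$, and so on, which is a contradiction.
\end{proof}

This already settles the problem in which both states are known to have low rank. Here, only the number of bins matters.

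\begin{corollary}\label{cor:rank}
At every bandwidth, the least rank of a non-zero invisible operator is $N+1$. The samples on $\frac1{4B}\bbZ\times\Omega$ distinguish any two states of rank at most $r$ if and only if $N\ge2r$.
\end{corollary}

\begin{proof}
Suppose that $T$ is invisible of rank $n$, where $1\le n\le N$. Choose distinct bins $\omega_1,\dots,\omega_n$. Lemma~\ref{lem:reflection}, with $\alpha=2\omega_j$ and $\beta=0$, gives
\[
\sum_{k=1}^n F_k(x-2\rmi\omega_j)\,\epsilon_k\overline{F_k(x)}=0,\qquad j=1,\dots,n,\quad x\in\bbR .
\]
By Lemma~\ref{lem:det}, this forces $F_k(x)=0$ for almost all $x$, which is impossible. So non-zero invisible operators have rank at least $N+1$. In particular, $N\ge2r$ bins distinguish states of rank at most $r$.

For the converse, take $0\ne A\in\PW_{B/2}$ and $\delta=B/(2N)$, and define $g_0,\dots,g_N\in\PW_B$ by $(g_k*\phi)(z)=A(z)\rme^{2\pi\rmi k\delta z}$. The coefficients of
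\[
\prod_{\omega\in\Omega}(s-\rme^{4\pi\delta\omega})=\sum_{k=0}^Nc_ks^k
\]
are non-zero and alternate in sign. By \eqref{eq:gabor}, the operator $\sum_kc_k\,g_k\otimes g_k$ is invisible. It has rank $N+1$, and its positive and negative parts have rank at most $\lceil(N+1)/2\rceil$. This is at most $r$ if $N<2r$.
\end{proof}

It remains to carry out item 3. We arrange that each measurement sees essentially one entry on each diagonal of a large matrix, and we place a given admissible matrix in such a way that all these entries are zero. A small correction then makes the measurements vanish exactly.

\begin{lemma}\label{lem:construction}
Let $M$ be admissible. There is a $B_0>0$ such that, for all $B\ge B_0$, some non-zero invisible operator $T$ of finite rank on $\PW_B$ satisfies $n_-(T)\le n_{\le0}(M)$.
\end{lemma}

\begin{proof}
Choose $h>0$ so that each of the numbers $\abs{\alpha+\beta-2\omega}$, with $\alpha,\beta,\omega\in\Omega$, is either zero or at least $3h$. Distinct bins are then at least $3h$ apart. Choose $\theta\in\bbR$ so that $\theta+\frac h2\bbZ$ contains no bin, and set
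\[
p_k=\theta+kh,\qquad p_{kl}=\frac{p_k+p_l}2,\qquad k,l\in\bbZ .
\]
For $d\in\bbZ$ and $\omega\in\Omega$, exactly one pair $(k,l)$ with $k-l=d$ satisfies $\abs{p_{kl}-\omega}<h/2$. We call it the \emph{pivot} of $\omega$ on the $d$-th diagonal. Distinct bins have distinct pivots. Let $(k_\omega,k_\omega)$ be the pivot of $\omega$ on the main diagonal, and let $D=\max_{\alpha,\beta}\abs{k_\alpha-k_\beta}$. Take $n\ge N$ so large that all pivots with $\abs d\le D$ lie in $[-n,n]^2$.

Define a Hermitian matrix $X^0=(X^0_{kl})_{k,l=-n}^n$ by
\[
X^0_{k_\alpha k_\beta}=M_{\alpha\beta}\quad(\alpha,\beta\in\Omega),\qquad X^0_{kk}=1\quad(k\notin\{k_\omega\,;\,\omega\in\Omega\}),
\]
with all other entries equal to zero. It is the direct sum of $M$ and an identity matrix, so it has $2n+1-n_{\le0}(M)>0$ positive eigenvalues. Moreover, \emph{$X^0$ vanishes at every pivot}. Indeed, the diagonal entries equal to one are not at pivots. If $(k_\alpha,k_\beta)$ is a pivot of $\omega$, then $\abs{\alpha+\beta-2\omega}<2h$. Hence $\alpha+\beta=2\omega$ and $M_{\alpha\beta}=0$.

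For $t>0$ and $0\le d\le D$, consider the $N$ equations
\begin{equation}\label{eq:system}
\sum_{k-l=d}X_{kl}\,\rme^{-2t(p_{kl}-\omega)^2}=0,\qquad\omega\in\Omega .
\end{equation}
The unknowns are the entries of $X$ at the $N$ pivots on the $d$-th diagonal, and all other entries are those of $X^0$. In the equation for $\omega$, the pivot of $\omega$ has strictly the largest weight. After division by this weight, the matrix of the system tends to the identity and the inhomogeneous term tends to zero as $t\to\infty$. So, for large $t$, there is a unique solution, and it tends to zero. It is real when $d=0$. Completing by Hermitian symmetry, and keeping the diagonals with $\abs d>D$ zero, we obtain a Hermitian matrix $X$ which satisfies \eqref{eq:system} for all $d\in\bbZ$ and converges to $X^0$ as $t\to\infty$. Fix $t$ so large that $X$ has at least $2n+1-n_{\le0}(M)$ positive eigenvalues.

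Now let $0\ne A\in\PW_1$ and $B_0=1+\frac t\pi\max_{\abs k\le n}\abs{p_k}$. The functions
\[
E_k(z)=A(z)\,\rme^{-tp_k^2+2\rmi tp_kz},\qquad\abs k\le n,
\]
are linearly independent elements of $\PW_{B_0}$. Since $(p_k-\omega)^2+(p_l-\omega)^2=2(p_{kl}-\omega)^2+(k-l)^2h^2/2$, we find, for $z=x-\rmi\omega$ with $x\in\bbR$ and $\omega\in\Omega$, that
\[
\sum_{k,l}X_{kl}E_k(z)\overline{E_l(z)}=\abs{A(z)}^2\rme^{2t\omega^2}\sum_d\rme^{2\rmi tdhx-td^2h^2/2}\sum_{k-l=d}X_{kl}\,\rme^{-2t(p_{kl}-\omega)^2}=0 .
\]
Define $e_k\in\PW_{B_0}$ by $e_k*\phi=E_k$, and let $T=\sum_{k,l}X_{kl}\,e_k\otimes e_l$. By \eqref{eq:gabor}, $S_T$ vanishes on $\bbR\times\Omega$. By Sylvester's law of inertia, $T$ has as many positive and as many negative eigenvalues as $X$. Thus $T\ne0$ and $n_-(T)\le n_{\le0}(M)$.
\end{proof}

\section{The main result}

The three steps combine to a characterisation of the sets of bins that allow convex recovery up to a given rank.

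\begin{theorem}[Main result]\label{thm:main}
Let $\Omega\subset\bbR$ be finite and non-empty, and let $r\ge1$.
\begin{enumerate}
\item If $r<\nu(\Omega)$, then $\Omega$ is $r$-complete at every bandwidth.
\item If $r\ge\nu(\Omega)$, then $\Omega$ fails to be $r$-complete at all sufficiently large bandwidths.
\end{enumerate}
\end{theorem}

\begin{proof}
The second statement follows from Lemmas~\ref{lem:null} and~\ref{lem:construction}. For the first, it suffices by Lemma~\ref{lem:null} to show that $n_-(T)\ge\nu(\Omega)$ for every non-zero invisible $T$.

By Corollary~\ref{cor:rank}, the expansion \eqref{eq:kernel} has more than $N$ terms. Lemma~\ref{lem:det} provides an $x\in\bbR$ for which the matrix $(F_k(x-\rmi\alpha))_{1\le k\le N,\,\alpha\in\Omega}$ is invertible. By Lemma~\ref{lem:reflection}, the matrix
\[
M_{\alpha\beta}:=K(x-\rmi\alpha,x-\rmi\beta),\qquad\alpha,\beta\in\Omega,
\]
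is admissible. For $c\in\bbC^\Omega$, we have
\[
\sum_{\alpha,\beta}M_{\alpha\beta}\,c_\alpha\overline{c_\beta}=\sum_k\epsilon_k\abs{\ell_k(c)}^2,\qquad\ell_k(c):=\sum_\alpha c_\alpha F_k(x-\rmi\alpha).
\]
Let $V\subset\bbC^\Omega$ be the common kernel of the $\ell_k$ with $\epsilon_k=-1$. Its codimension is at most $n_-(T)$. As $\ell_1,\dots,\ell_N$ vanish simultaneously only at $c=0$, the form is positive \emph{definite} on $V$. Therefore $\nu(\Omega)\le n_{\le0}(M)\le n_-(T)$.
\end{proof}

In the two cases of most interest, the criterion can be read off from the bins.

\begin{corollary}\label{cor:ap}
The relaxation \eqref{eq:lift} is exact at every bandwidth if and only if $\Omega$ contains a three-term arithmetic progression.
\end{corollary}

\begin{proof}
The outer terms of such a progression are non-adjacent, so $\nu(\Omega)\ge2$. If there is no progression, the matrix with zero diagonal and all other entries equal to $-1$ is admissible. It has the simple eigenvalue $1-N$, and its other eigenvalues equal $1$. So $\nu(\Omega)=1$.
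\end{proof}

\begin{corollary}\label{cor:equi}
A set which is $r$-complete at every bandwidth has at least $2r+1$ elements. A set with exactly $2r+1$ elements has this property if and only if it is equally spaced.
\end{corollary}

\begin{proof}
Consecutive bins are adjacent in $\Gamma(\Omega)$. Split $\Omega$ into consecutive pairs and at most one single bin, and place the block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on each pair. This gives $\nu(\Omega)\le\lceil N/2\rceil$, and hence the first claim.

Let the bins be $\omega_0<\dots<\omega_{2r}$. If they are equally spaced, then $\omega_0,\omega_2,\dots,\omega_{2r}$ are pairwise non-adjacent, so $\nu(\Omega)\ge r+1$. Conversely, assume that $\nu(\Omega)\ge r+1$. Suppose that $\omega_{2j}$ and $\omega_{2j+2s}$ are adjacent for some $j$ and some $s\ge1$. Then $\omega_{2j},\omega_{2j+1},\dots,\omega_{2j+2s}$ form a cycle of length $2s+1$. The eigenvalues $2\cos(2\pi k/(2s+1))$ of its adjacency matrix are non-zero, so this matrix or its negative has at most $s$ non-positive eigenvalues. The remaining bins split into $r-s$ consecutive pairs. This gives $\nu(\Omega)\le r$, a contradiction.

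The midpoint of any two bins with even indices is thus a bin. For $\omega_{2j}$ and $\omega_{2j+2}$, it must be $\omega_{2j+1}$. For $\omega_{2j}$ and $\omega_{2j+4}$, it then lies strictly between $\omega_{2j+1}$ and $\omega_{2j+3}$, and so equals $\omega_{2j+2}$. Hence the bins are equally spaced.
\end{proof}

\begin{remark}
Bins drawn independently from a continuous distribution almost surely contain no progression, so they fail at large bandwidth whatever their number. Among $n$ equally spaced frequencies, every subset of a fixed positive proportion succeeds once $n$ is large, by Roth's theorem \cite{R}. On the other hand, Behrend's sets \cite{Be} have $n^{1-o(1)}$ elements and fail.
\end{remark}

\begin{remark}\label{rem:KW}
The corollaries might suggest that the criterion is simply the existence of $r+1$ bins all of whose midpoints are bins. This is not so. Given a graph $\Gamma_0$ on $\{1,\dots,n\}$ and rationally independent reals $a_1,\dots,a_n$, let $\Omega$ consist of the $a_j$ and of the midpoints $(a_j+a_k)/2$ of the non-adjacent pairs. The only progressions in $\Omega$ are the ones built in. Hence $\Gamma(\Omega)$ has the same independence number as $\Gamma_0$, and $\nu(\Omega)$ is at least the inertia bound of $\Gamma_0$ by eigenvalue interlacing. Kwan and Wigderson \cite[Theorem 1.6]{KW} give, for infinitely many $n$, graphs with independence number at most $4n^{3/4}$ whose inertia bound, with Hermitian weights, is at least $n/4$.
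\end{remark}

If $N\le2$, the operator constructed in Corollary~\ref{cor:rank}, or its negative, has one negative eigenvalue. So \eqref{eq:lift} is not exact at any bandwidth. For $N\ge3$, we now show that the restriction to large bandwidths in Theorem~\ref{thm:main} cannot be removed. We need points of the real line near which functions of small exponential type vary slowly.

\begin{lemma}\label{lem:slow}
There is an absolute constant $C_0$ with the following property. Let $\sigma>0$, and let $W\colon\bbC\to\ell^2$ be a non-zero entire function with $\norm{W(z)}=O(\rme^{\sigma\abs z})$. Then, for all large $R$ and all $x\in[-R,R]$ outside a set of measure at most $R/2$,
\[
\norm{W(x+w)}\le\rme^{C_0\sigma\abs w}\norm{W(x)},\qquad\abs w\le R .
\]
\end{lemma}

\begin{proof}
Let $C$ denote absolute constants. The function $u=\log\norm W$ is subharmonic. Let $\mu$ be its Riesz measure restricted to $\abs z<4R$. The circular means of $u$ increase with the radius. For large $R$, the growth assumption and Jensen's formula therefore bound both $\mu(\bbC)$ and the mean of $\abs u$ over $\abs z=4R$ by $C\sigma R$. The Poisson--Jensen formula then gives
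\[
u(z)=H(z)+\int\log\abs{z-\zeta}\dd\mu(\zeta),\qquad\abs{\nabla H(z)}\le C\sigma,\qquad\abs z\le2R .
\]
Define
\[
\mu^*(x):=\sup_{s>0}\frac{\mu\{\zeta\,;\,\abs{x-\zeta}\le s\}}s+\sup_{s>0}\abs{\int_{\abs{x-\zeta}>s}\frac{\mathrm d\mu(\zeta)}{x-\zeta}} .
\]
Let $x\in[-R,R]$ satisfy $W(x)\ne0$, let $\abs w\le R$, and put $q=w/(x-\zeta)$. We use $\log\abs{1+q}\le\Re q+\abs q^2/2$ where $\abs q<1$, and $\log\abs{1+q}\le\log(2\abs q)$ elsewhere. The integrals of these three terms with respect to $\mu$ are at most $1$, $1$ and $1+\log2$ times $\abs w\mu^*(x)$, respectively. Hence
\[
u(x+w)-u(x)\le\big(C\sigma+4\mu^*(x)\big)\abs w .
\]
The weak type estimates for the maximal function and the maximal Cauchy transform of a finite planar measure \cite[Chapter 2]{T} state that $\{x\in\bbR\,;\,\mu^*(x)>s\}$ has length at most $C\mu(\bbC)/s$. It remains to take for $s$ a large absolute multiple of $\sigma$.
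\end{proof}

\begin{theorem}\label{thm:small}
There is an absolute constant $c>0$ such that \eqref{eq:lift} is exact whenever $\Omega$ contains bins $\omega_0<\omega_1<\omega_2$ with $B(\omega_2-\omega_0)\le c$. Consequently, if $N\ge3$ and $\Omega$ contains no three-term progression, there is a $B_*\in(0,\infty)$ such that \eqref{eq:lift} is exact for $B<B_*$ and not exact for $B>B_*$.
\end{theorem}

\begin{proof}
Suppose that $T\ne0$ is invisible and $n_-(T)\le1$. By the proof of Theorem~\ref{thm:main}, both $T$ and $-T$ have a negative eigenvalue. So
\[
K(z,w)=\langle G(z),G(w)\rangle-F(z)\overline{F(w)},
\]
where $G$ is an $\ell^2$-valued entire function and $G/F$ is not constant. Thus $W=FG'-F'G$ is not identically zero. Put $\tau=\omega_2-\omega_0$ and $\sigma=4\pi B$. Lemma~\ref{lem:slow}, applied to $F(\cdot-\rmi\omega_1)$ and to $W(\cdot-\rmi\omega_1)$, gives a point $z_0=x-\rmi\omega_1$ such that
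\[
\abs{F(z)}\le\rme^{C_0}\abs{F(z_0)},\qquad\norm{W(z)}\le\rme^{C_0}\norm{W(z_0)},\qquad\abs{z-z_0}\le1/\sigma .
\]
Let $c<1/(4\pi)$. By Schwarz's lemma, $F$ and $W$ differ on the disc $\abs{z-z_0}\le\tau$ from their non-zero values at $z_0$ by a relative error of at most $2\rme^{C_0}\sigma\tau\le8\pi\rme^{C_0}c$. Recall that $(G/F)'=W/F^2$. If $c$ is small enough, the curve $v(s):=(G/F)(x-\rmi s)$ is therefore smooth on $I_1:=[\omega_1-\tau,\omega_1+\tau]$ and satisfies
\begin{equation}\label{eq:acute}
\Re\langle v'(s),v'(t)\rangle>0,\qquad s,t\in I_1 .
\end{equation}

The point $\omega_0-\omega_1+\omega_2$ divides $I_1$ into two intervals $I_0$ and $I_2$ of positive length, with centres $\omega_0$ and $\omega_2$. Lemma~\ref{lem:reflection} says that $\langle v(s),v(2\omega_j-s)\rangle=1$ for $s\in I_j$ and $j=0,1,2$. Hence
\[
J_j:=\int_{I_j}\norm{v(s)-v(2\omega_j-s)}^2\dd s=2\int_{I_j}\big(\norm{v(s)}^2-1\big)\dd s,
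\]
so that $J_1=J_0+J_2$. On the other hand, let $d_j(s)$ be the distance from $s$ to $\bbR\setminus I_j$, and let $\kappa_j(s,t)=2\min\{d_j(s),d_j(t)\}$. Writing differences of $v$ as integrals of $v'$ gives
\[
J_j=\int_{I_1}\int_{I_1}\kappa_j(s,t)\,\Re\langle v'(s),v'(t)\rangle\dd s\dd t .
\]
The kernels $\kappa_0$ and $\kappa_2$ are never both positive, and each is at most $\kappa_1$. Both vanish on the interior of $I_0\times I_2$, where $\kappa_1>0$. So \eqref{eq:acute} implies $J_1>J_0+J_2$, a contradiction. The first claim now follows from Lemma~\ref{lem:null}.

The second claim follows from the first and from Corollary~\ref{cor:ap}, because failure at one bandwidth persists at all larger ones by Lemma~\ref{lem:reflection}.
\end{proof}

We do not determine the value of $B_*$, nor whether Theorem~\ref{thm:small} has an analogue for higher rank. To conclude, we restate Corollary~\ref{cor:ap} as a fact about entire functions.

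\begin{theorem}
For a finite non-empty set $\Omega\subset\bbR$, the following are equivalent.
\begin{enumerate}
\item $\Omega$ contains a three-term arithmetic progression.
\item Whenever $B>0$ and $F,G_1,\dots,G_n\in\PW_B$ satisfy
\[
\abs F^2=\abs{G_1}^2+\dots+\abs{G_n}^2\quad\text{on }\bbR+\rmi\Omega,
\]
every $G_k$ is a constant multiple of $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $F=f*\phi$ and $G_k=g_k*\phi$, and use \eqref{eq:gabor} with the bins $-\Omega$. If there is a progression, Corollary~\ref{cor:ap} gives $f\otimes f=\sum_kg_k\otimes g_k$, so each $g_k$ is a multiple of $f$. Otherwise $\nu(-\Omega)=1$, and the spectral decomposition of the finite rank operator from Lemma~\ref{lem:construction} provides a counterexample.
\end{proof}

\end{document}
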